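# The Complexity of Feature Contributions to General Losses in Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-SHAP algorithm splits the squared error of a decision tree into Shapley values in polynomial time. Whether the same can be done for cross-entropy and other losses has remained open. We answer this question for every continuous loss. Under the Strong Exponential Time Hypothesis, the values can be computed to high precision in polynomial time only if the loss is a polynomial in the prediction, and the optimal exponent of the number of leaves is then its degree. Approximation does not remove the obstruction. For every other loss, accuracy $\epsilon$ cannot be reached in time $N^{O(1)}\epsilon^{-\gamma}$ with $\gamma<1$ on inputs of length $N$, even for one tree with bounded leaves. For the usual classification losses the problem is #P-hard. We also give an unbiased estimator of all feature contributions to any Lipschitz loss, whose cost per draw at a given depth is logarithmic in the size of the ensemble.

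## 1 Introduction

Tree ensembles are trained and judged by a loss, so it is natural to ask how much of the reduction in loss is due to each feature. Shapley values (Shapley, 1953) provide a principled answer. They give feature-specific $R^2$ and Shapley effects for squared error (Owen, 2014), and SAGE values for a general loss (Covert et al., 2020).

For the prediction itself, TreeSHAP computes Shapley values in polynomial time (Lundberg et al., 2020), and quadrature has made this faster and more stable (Li et al., 2026; Mohammadi et al., 2026; Wettenstein et al., 2026). These algorithms rely on linearity, which is lost once a loss is applied. Lundberg et al. (2020) noted the difficulty, and Johnsen et al. (2021) responded to it by discarding most coalitions. Jiang et al. (2025) overcame it for squared error. Their Q-SHAP takes $O(L^2D^2)$ operations per sample on a tree with $L$ leaves and depth $D$, and has since been accelerated for oblivious trees (Jiang et al., 2026). They proposed reaching other losses by approximation.

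Known lower bounds concern particular nonlinear predictors. Van den Broeck et al. (2022) proved #P-hardness for logistic regression by encoding number partitioning in large weights. Bassan et al. (2025) proved hardness for voting ensembles of trees. Neither result covers a smooth loss on a bounded range of predictions. Additive models cannot settle the matter either: their exponential loss is a product game, which is tractable.

In this paper we classify all continuous losses. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) unless they are stated as #P-hardness.

- **Polynomial losses.** Degree $k$ costs $L^k$ per sample, and the exponent cannot be lowered (Theorem 1). Thus the exponent of Q-SHAP is optimal.
- **All other losses.** No algorithm runs in time $N^{O(1)}\epsilon^{-\gamma}$ with $\gamma<1$ (Theorem 2). This holds for one sample, for the training set, and for the population.
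- **#P-hardness.** It holds unless the loss is extremely well approximated by polynomials (Theorem 3). This covers the log, logistic and exponential losses.
- **Sampling.** Every Lipschitz loss has a fast unbiased estimator (Theorem 4). For logistic and related losses, no algorithm matches the accuracy of permutation sampling with a smaller exponent (Theorem 5).

The main step is to make a single tree evaluate a high-order finite difference of its loss, in such a way that the difference survives exactly when a system of Boolean constraints is satisfied. Extracting products from a non-polynomial function by differencing is classical in neural network approximation (Leshno et al., 1993). We also use the variable splitting of Williams (2005) and Pătraşcu and Williams (2010), and the interpolation customary in hardness proofs for Shapley values (Livshits et al., 2021).

Section 2 defines the problems and the basic construction. Sections 3 and 4 treat polynomial and non-polynomial losses for single trees. Section 5 turns to ensembles, and Section 6 concludes. The propositions are proved in Appendix A.

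## 2 Shapley Values of a General Loss for Individual Features

### 2.1 Model specification

Consider a binary tree on a set $\mathcal P$ of $p$ features. Each internal node compares a feature with a threshold. Each node has a positive integer cover, and the cover of an internal node is the sum of its children's covers.

Given a point $x$ and a set $F\subseteq\mathcal P$, walk down from the root. At a split on a feature in $F$, follow $x$. At any other split, choose a child with probability proportional to its cover. The path-dependent prediction $m_F(x)$ is the expected value of the leaf reached. As in Jiang et al. (2025),

$$m_F(x)=\sum_l m^l_\emptyset\prod_{j\in F}w_j^l(x_j).\tag{1}$$

Here $m_\emptyset^l$ is the value of leaf $l$ times its share of the cover. The weight $w_j^l$ is a product over the splits on $j$ above $l$. Each factor is the indicator that $x_j$ takes the edge toward $l$, divided by the cover ratio of that edge.

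Suppose the features are independent and the covers are proportional to probabilities. The cover ratios of a feature then multiply to the probability of its interval, so $m_F(x)=\mathbb E[m_{\mathcal P}(X)\mid X_F=x_F]$. All our hard trees have covers of this kind. For them, the path-dependent, interventional and conditional predictions under that product law coincide.

### 2.2 Local, Empirical and Population Values

Fix a continuous function $g:[0,1]\to\mathbb R$, the loss as a function of the prediction. Leaf values are rational and lie in $[0,1]$. Other compact intervals reduce to this one by rescaling.

Let $F_j$ be the set of features preceding $j$ in a uniformly random order. The contribution of feature $j$ at $x$ is

$$\phi_j(x)=\mathbb E\big[g(m_{F_j}(x))-g(m_{F_j\cup j}(x))\big].\tag{2}$$

We have $\Pr(F_j=F)=\frac1p\binom{p-1}{|F|}^{-1}$. Equivalently, draw $t$ uniformly from $[0,1]$ and include each other feature independently with probability $t$ (Owen, 1972). For a set $A$ not containing $j$,

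$$\Pr(A\subseteq F_j)=\Pr(A\cap F_j=\emptyset)=\frac1{|A|+1}.\tag{3}$$

Each of the following problems receives a tree, a feature $j$ and an additive accuracy $\epsilon$.

- **Local$(g)$.** Given $x$, compute $\phi_j(x)$. Q-SHAP solves this for quadratic $g$.
- **Sample$(g)$.** Given $n$ labelled points whose counts are the covers, average (2) over the points, using the loss $\ell(y_i,\cdot)$ at point $i$. Here $\ell$ is any fixed loss with $\ell(y,\cdot)=g$ for some label $y$.
- **Population$(g)$.** Given independent finite-valued features, specified by integer weights and consistent with the covers, compute $\mathbb E\phi_j(X)$.

For $g(u)=-u^2$, the population values are the Shapley effects. If $Y$ is binary and $\Pr(Y=1\mid X)=m_{\mathcal P}(X)$, they are the SAGE values for $g(u)=u\ell(1,u)+(1-u)\ell(0,u)$. With log loss, this $g$ is the entropy and the values decompose the mutual information between $X$ and $Y$.

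We write $N$ for the input length. We write $b$ for a bound on $\log_2(1/\epsilon)$ and on the bit length of each input number. Algorithms may be randomized with success probability $2/3$. Taking medians makes all calls in a reduction succeed together, at logarithmic overhead.

We use two hypotheses in their randomized forms (Impagliazzo and Paturi, 2001). The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $d$ variables cannot be decided in time $O(2^{\delta d})$. SETH says that no single $\delta>0$ allows CNF-SAT of every fixed clause width to be decided in time $O(2^{(1-\delta)d})$.

### 2.3 From Shapley Values to Finite Differences

Let $\Delta_\eta g(c)=g(c+\eta)-g(c)$. Let $\mathcal E_k(g)$ be the uniform distance from $g$ to the polynomials of degree at most $k$. Whitney's inequality, with the constant of Sendov (1987), states that

$$\mathcal E_{k-1}(g)\le 6\sup\{|\Delta_\eta^kg(c)|:0\le c\le c+k\eta\le1\}.\tag{4}$$

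By continuity, a non-polynomial $g$ therefore has a nonzero difference of every order, at rational points inside $(0,1)$.

Differences can also be subdivided. Let $\lambda_i$ be the coefficient of $z^i$ in $(1+z+\dots+z^{M-1})^k$. Applying the factorization of $(z^M-1)^k$ to the shift by $\eta$ gives

$$\Delta_{M\eta}^kg(c)=\sum_{i=0}^{k(M-1)}\lambda_i\,\Delta_\eta^kg(c+i\eta),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=M^k.\tag{5}$$

Now let $f_1,\dots,f_k$ be functions of independent features, each an average of $K$ trees. Write $f_{i,F}(x)=\mathbb E[f_i(X)\mid X_F=x_F]$. Add an independent feature $X_0$, uniform on $kK$ values.

For $S\subseteq[k]=\{1,\dots,k\}$, build one tree $\tau_S$ with center $c$ and step $\eta$ as follows. Balanced splits on $X_0$ lead to $kK$ branches, and each branch holds one of the given trees. A leaf of value $u$ belonging to $f_i$ receives the value $c+k\eta u$ if $i\in S$, and $c$ otherwise. Covers are proportional to probabilities. Let $\phi_0^S$ be the contribution of $X_0$ in $\tau_S$.

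**Proposition 1.** *If $k\ge2$ and all leaf values lie in $[0,1]$, then with $F=F_0$,*

$$\sum_{S\subseteq[k]}(-1)^{k-|S|}\phi_0^S(x)=\mathbb E\big[\Delta_{\eta f_{1,F}(x)}\cdots\Delta_{\eta f_{k,F}(x)}\,g(c)\big].$$

## 3 Polynomial Losses for Single Trees

Part (a) below extends Q-SHAP directly from pairs of leaves to tuples. Part (b) shows that the resulting exponent is the right one.

**Theorem 1.** *Let $g$ be a polynomial of degree $k\ge2$.*

*(a) If its coefficients are rational, Local$(g)$ and Population$(g)$ can be solved exactly with $O(L^kD^2)$ arithmetic operations after reading the input. Accuracy $\epsilon$ takes time $L^k(D+b)^{O(1)}$.*

*(b) Under SETH, neither can be solved in time $L^{k-\delta}(D+b)^{O(1)}$ for any $\delta>0$.*

**Proof.** (a) By (1), $m_F^r$ is a sum over $r$-tuples of leaves of constant multiples of $\prod_{j\in F}W_j$, where $W_j=\prod_{i=1}^r w_j^{l_i}(x_j)$. The Shapley value of $j$ in this product game is

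$$(W_j-1)\int_0^1\prod_{j'\ne j}\big(1+t(W_{j'}-1)\big)\,dt.$$

At most $rD$ factors differ from one. Expanding their product once and dividing out each factor gives all values in $O(r^2D^2)$ operations. For the population, independence lets us replace $W_j$ by its mean, which is a known multiple of the probability of an interval. Rounding each term before summing gives the time bound.

(b) Take a CNF of fixed width with $d$ variables and $v=d^{O(1)}$ clauses. We may assume $k$ divides $d$. Split the variables into $k$ blocks, each with $K=2^{d/k}$ assignments.

Let $U=[v]\times[k]$. For an assignment $\alpha$ to block $i$, let $A(\alpha)\subseteq U$ contain $(C,i')$ in two cases:

- $i'=i$ and $\alpha$ does not satisfy clause $C$;
- $i'>i$ and $\alpha$ satisfies $C$.

The union $\bigcup_iA(\alpha_i)$ omits $(C,i')$ exactly when block $i'$ is the first to satisfy $C$. Its size is therefore at least $r_0=(k-1)v$, with equality exactly when $(\alpha_1,\dots,\alpha_k)$ satisfies the CNF.

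Take binary features indexed by $U$ and set

$$f_i(x)=\frac1K\sum_{\alpha\text{ on block }i}\ \prod_{j\in A(\alpha)}x_j.$$

Each product is a tree with at most $kv+1$ leaves. Apply Proposition 1 with $c=0$ and $\eta=1/k$. If $a$ is the leading coefficient of $g$, then $\Delta_{\eta_1}\cdots\Delta_{\eta_k}g=k!\,a\prod_i\eta_i$. Hence $2^k$ calls give a fixed nonzero multiple of $\mathbb E\prod_if_{i,F}$.

For Local$(g)$, use fair bits and the point $x=0$. Include the same $e$ new bits in every product. By (3),

$$\mathbb E\prod_if_{i,F}(0)=K^{-k}2^{-ke}\sum_{r=0}^{kv}\frac{\mu_r}{r+e+1},$$

where $\mu_r$ sums $\prod_i2^{-|A(\alpha_i)|}$ over the tuples whose union has size $r$. The choices $e=0,\dots,kv$ give a linear system with a Hilbert matrix. Its inverse exists and has entries of polynomial bit length. The number $\mu_{r_0}$ is zero if the CNF is unsatisfiable, and at least $2^{-k^2v}$ otherwise. Precision $b=d^{O(1)}$ distinguishes these cases.

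For Population$(g)$, let each bit equal one with probability $q$. Then

$$\mathbb E\prod_if_{i,F}(X)=K^{-k}\sum_{\alpha_1,\dots,\alpha_k}\mathbb E\,q^{\,|F\cap\bigcup_iA(\alpha_i)|+\sum_i|A(\alpha_i)\setminus F|}.$$

This is a polynomial in $q$ of degree at most $k^2v$. Each exponent is at least the size of the union, with equality when $F=U$. So the coefficient of $q^{r_0}$ is zero if the CNF is unsatisfiable, and at least $K^{-k}/(kv+1)$ otherwise. Interpolation at $q=1/2,1/3,\dots,1/(k^2v+2)$ distinguishes the cases with $b=d^{O(1)}$.

Both reductions make $d^{O(1)}$ calls with $L\le2^{d/k}d^{O(1)}$ and $D=d^{O(1)}$. Assuming as we may that $\delta<1$, the total time is $2^{(1-\delta/k)d}d^{O(1)}$ for every clause width. This contradicts SETH. ∎

## 4 Non-Polynomial Losses for Single Trees

For a general $g$, the mixed difference in Proposition 1 is not a product. We restore the product structure by restricting every $f_{i,F}$ to the values $0$ and $\pm1$. No smoothness of $g$ is then needed.

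### 4.1 Distributing constraints to leaves

A *system* consists of $k\ge2$ constraints $h_i:\{0,1\}^d\to\{0,1\}$. Constraint $h_i$ depends only on a set $J_i$ of at most $\omega$ variables, and $\bigcup_iJ_i=[d]$. Let $Z$ be the number of common solutions. We use two encodings.

*Encoding in the data.* Let $X_j=(z_j,\chi_j)$ be uniform on $\{0,1\}\times\{\pm1\}$, coded as four ordered values. Add uniform signs $\zeta_1,\dots,\zeta_k$ as features, and put

$$f_i=\zeta_i\,h_i(z)\prod_{j\in J_i}\chi_j.\tag{6}$$

A missing feature leaves an unobserved fair sign. Thus $f_{i,F}=f_i$ if $F$ contains $J_i$ and $\zeta_i$, and $f_{i,F}=0$ otherwise.

*Encoding in the coalition.* Fix an integer $B\ge2$ and let $X_j$ be Bernoulli$(1/B)$. The function $\xi(u)=(Bu-1)/(B-1)$ satisfies $\xi(1)=1$ and $\mathbb E\xi(X_j)=0$. With $\tilde h_i$ the multilinear extension of $h_i$, put

$$f_i(x)=\tilde h_i(\xi(x_1),\dots,\xi(x_d)).\tag{7}$$

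Let $z^F\in\{0,1\}^d$ be the indicator vector of $F\cap[d]$. At the all-ones point $\mathbf 1$, multilinearity gives $f_{i,F}(\mathbf 1)=h_i(z^F)$. Moreover,

$$|f_i(x)|\le\prod_{j\in J_i}\big(|\xi(x_j)|+|1-\xi(x_j)|\big)\le\Lambda:=\Big(\frac{B+1}{B-1}\Big)^{\omega}.$$

In this encoding we add a feature $X_*$, uniform on $\{-1,0,1\}$, and a last function $f_{k+1}(x)=x_*$. Then $f_{k+1,F}(\mathbf 1)=1[*\in F]$. The value $x_0=1$ selects the branch of $f_1$.

**Proposition 2.** *The trees $\tau_S$ have leaves in $[0,1]$ in each of the following cases.*

*(a) Let $0\le c<c+2k\eta\le1$. For encoding (6) with center $c+k\eta$,*

$$\sum_{S\subseteq[k]}(-1)^{k-|S|}\,\mathbb E\phi_0^S(X)=\frac{2^{-d-k}Z}{d+k+1}\,\Delta_\eta^{2k}g(c).$$

*(b) Suppose every solution has exactly $\nu$ ones, and $c\pm(k+1)\eta\Lambda\in(0,1)$. For encoding (7) with center $c$,*

$$\sum_{S\subseteq[k+1]}(-1)^{k+1-|S|}\phi_0^S(\mathbf 1)=\frac{Z}{(d+2)\binom{d+1}{\nu+1}}\,\Delta_\eta^{k+1}g(c).$$

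*(c) The quantity in (b) is also $n$ times a signed sum of $2^{k+2}$ values of Sample$(g)$, on training sets of size $n=3(k+1)B^\omega$.*

### 4.2 From Boolean Formulas to Shapley Values

A formula has arbitrary Boolean gates of fan-in at most two. Its size is the number of occurrences of variables. A standard cutting argument turns it into systems with a bounded number of constraints.

**Proposition 3.** *Let $1\le r\le s$. The satisfying assignments of a formula of size $s$ are the disjoint union of the solution sets of at most $2^r(s+1)^r$ explicit systems with $k=2r+1$ and $\omega\le4s/r$. Within each system, all solutions have the same known number of ones.*

**Theorem 2.** *Let $g$ be continuous and not a polynomial. Suppose that Local$(g)$, Sample$(g)$ or Population$(g)$ can be solved in time $N^{O(1)}\epsilon^{-\gamma}$, where $\gamma>0$. Then for every $\delta>0$, the fraction of assignments satisfying a formula of size $s$ can be estimated within $\epsilon$ in time $O(2^{\delta s}\epsilon^{-\gamma})$.*

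*Consequently, SETH implies $\gamma\ge1$. ETH implies that none of the three problems can be solved in time polynomial in $N$ and $\log(1/\epsilon)$.*

**Proof.** Let the formula have $d\le s$ variables, and let $\pi$ be the fraction to be estimated. We may assume that $s$ is large. We may also assume $\epsilon\ge2^{-s}/4$, since that accuracy determines $\pi$.

Choose an integer $B\ge4$ with $\exp(32/(B-1))\le2^\delta$. Then choose an integer $r$ with $B^{4/r}\le2^\delta$, and apply Proposition 3. Now $k$ is a constant and there are polynomially many systems. Since $\omega(k+1)\le16s$,

$$4^\omega\le B^\omega\le2^{\delta s},\qquad\Lambda^{k+1}\le\exp\Big(\frac{2\omega(k+1)}{B-1}\Big)\le2^{\delta s}.\tag{8}$$

Consider Local$(g)$ and Sample$(g)$ first. By (4), there are rational constants $c_0,\eta_0>0$ such that

$$\theta:=\Delta_{\eta_0}^{k+1}g(c_0)\ne0,\qquad\rho:=\min\{c_0,\ 1-c_0-(k+1)\eta_0\}>0.$$

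Put $M=\lceil\Lambda/\rho\rceil$ and $\eta=\eta_0/M$. Then $(k+1)\eta\Lambda<\rho$. Every center $c_0+i\eta$ with $0\le i\le(k+1)(M-1)$ lies in $[\rho,1-\rho]$, so Proposition 2(b) applies to it.

Combine these centers using (5) with order $k+1$. Multiply by $2^{-d}(d+2)\binom{d+1}{\nu+1}$, which is at most $2(d+2)$, and sum over the systems. This expresses $\theta\pi$ as a known linear combination of values of Local$(g)$. By Proposition 2(c), it is also such a combination of values of Sample$(g)$.

For Population$(g)$, fix rational constants with $\theta:=\Delta_{\eta_0}^{2k}g(c_0)\ne0$. Proposition 2(a) gives such a combination directly.

In each case, (8) bounds three quantities by $2^{O(\delta s)}$: the number of calls, their input lengths, and the sum of the absolute values of the coefficients. We can therefore compute $\theta\pi$ within $|\theta|\epsilon/4$ in time $2^{O(\delta s)}\epsilon^{-\gamma}$. The constant in the exponent depends only on the assumed algorithm. The same procedure on a tautology computes $\theta$ to that accuracy, and the quotient is within $\epsilon$ of $\pi$. Rescaling $\delta$ proves the first claim.

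For the consequences we use the sparsification lemma (Impagliazzo et al., 2001). For every clause width and every $\delta>0$, it writes a CNF on $d$ variables as a disjunction of at most $2^{\delta d}$ CNFs of size at most $Cd$. Here $C$ depends only on the width and on $\delta$, and the time is $2^{\delta d}d^{O(1)}$. Apply the first claim with $\delta/C$ and $\epsilon=2^{-d}/3$. This decides satisfiability in time $2^{(\gamma+2\delta)d}d^{O(1)}$, which contradicts SETH if $\gamma<1$. An algorithm polynomial in $N$ and $\log(1/\epsilon)$ allows every $\gamma>0$, which contradicts ETH. ∎

Any exponent $\gamma<2$ would already improve on random sampling for all formulas of size $O(\log(1/\epsilon))$, by a margin independent of the hidden constant. We know of no such algorithm.

With binary labels, the hard trees for Sample$(g)$ can be fitted to their data, in the sense that each leaf value is the mean label in the leaf. Replicate every point by the common denominator of the leaf values, which is $2^{O(\delta s)}$, and assign labels accordingly. Both labels occur in every leaf, and the proof of Proposition 2(c) prescribes the label of only one point.

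Theorems 1 and 2 also single out squared error. A loss for binary labels is *proper* if, for every $u$, the function $u'\mapsto u\ell(1,u')+(1-u)\ell(0,u')$ is minimized at $u'=u$.

**Corollary 1.** *Assume SETH. Let $\ell$ be a continuous proper loss whose local values can be computed in time $L^{3-\delta}(D+b)^{O(1)}$ for both labels. Then $\ell(y,u)=a(y-u)^2+a_y$ for constants $a\ge0$, $a_0$ and $a_1$.*

**Proof.** Both functions $\ell(y,\cdot)$ must be polynomials of degree at most two. Propriety gives $u\ell'(1,u)+(1-u)\ell'(0,u)=0$. Hence $\ell'(1,u)=-2a(1-u)$ and $\ell'(0,u)=2au$ for some $a$, and minimality forces $a\ge0$. ∎

### 4.3 The Threshold for #P-Hardness

Here the accuracy is $2^{-b}$, with $b$ given in unary. A nonuniform reduction is a polynomial-time Turing reduction with polynomial advice.

**Theorem 3.** *Let $g$ be Hölder continuous.*

*(a) Suppose $\mathcal E_k(g)\ge2^{-k^C}$ for some $C$ and all large $k$. Then Local$(g)$ and Population$(g)$ are #P-hard under nonuniform reductions. So is the population problem for sums of trees of depth six.*

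*(b) No advice is needed for log loss or entropy on an interval around $1/2$, for logistic or exponential loss around $0$, or for absolute, hinge, quantile or Huber loss with rational parameters around a knot.*

*(c) If the hypothesis of (a) fails, these problems are not NP-hard under nonuniform reductions, unless for every $\delta>0$ SAT has circuits of size $2^{s^\delta}$ for infinitely many input lengths $s$.*

**Proof.** (a) Counting the solutions of a 2-CNF is #P-hard (Valiant, 1979). Give each variable a partner constrained to be its negation. This yields a system with $\omega=2$ whose solutions all have $d/2$ ones. Add trivial constraints so that $k\ge d$ is large and odd.

We need a difference of order $2k$ or $k+1$ with magnitude at least $2^{-k^{O(1)}}$, and (4) supplies one. By Hölder continuity, its points can be moved to dyadic numbers of polynomial length inside $(0,1)$, losing at most a factor of two. By (5), its step can be divided by any prescribed power of two $M=2^{k^{O(1)}}$ while keeping a bound of the same form, at a suitable base point. The resulting $c$ and $\eta$, and an approximation of the difference, form the advice. It remains to avoid the exponentially many calls in Proposition 2.

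For Population$(g)$, use only the tree $\tau_{[k]}$. Let $\zeta_i$ equal $\pm1$ with probability $q/2$ each, and $0$ otherwise. Conditioning on $S=\{i:\zeta_i\ne0\}$ shows that the value of $X_0$ is

$$\sum_Sq^{|S|}(1-q)^{k-|S|}\,\mathbb E\phi_0^S(X).$$

The coefficient of $q^k$ is the sum in Proposition 2(a). Interpolation at $k+1$ values of $q$ therefore recovers $Z$.

For the ensemble, omit $X_0$ and use $c+k\eta+\eta\sum_if_i$, whose trees have depth at most six. By the proof of Proposition 2(a), the coefficient of $q^k$ in $\mathbb Eg(m_F(X))$ is $2^{-d-k}Z\Delta_\eta^{2k}g(c)$ for $F=\mathcal P$, and zero otherwise. The corresponding coefficient in the value of any feature is $-1/(d+k)$ times this number.

For Local$(g)$, introduce new variables $\beta_1,\dots,\beta_k$, and encode the functions $\beta_ih_i(z)$ by (7) with $B=2$. Replace the last function by $x_*\prod_{j\in A}(2-2x_j)$, where $A$ is a set of $e\le d+k$ new fair bits. This is a tree with $e+3$ leaves. Its prediction at $\mathbf 1$ is $1[*\in F,\ A\cap F=\emptyset]$. Choose $\eta$ as above, small enough that the leaves of $\tau_{[k+1]}$ lie in $[0,1]$.

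In this tree, feature $*$ has an effect only when $F$ avoids $A\cup\{0\}$. Thus

$$-\phi_*(\mathbf 1)=\int_0^1(1-t)^{e+1}\Psi(t)\,dt,\qquad\Psi(t)=\mathbb E\,\Delta_\eta g\Big(c+\eta\sum_i\beta_ih_i(z)\Big),$$

where the coordinates of $z$ and $\beta$ are independent Bernoulli$(t)$. The polynomial $\Psi$ has degree at most $d+k$. In the basis of powers of $1-t$, the equations for $e=0,\dots,d+k$ have a nonsingular Cauchy matrix, so they determine $\Psi$. Its coefficient of $t^{d+k}$ is

$$\sum_{z,\beta}(-1)^{d+k-|z|-|\beta|}\Delta_\eta g\Big(c+\eta\sum_i\beta_ih_i(z)\Big)=(-1)^{d/2}Z\,\Delta_\eta^{k+1}g(c).$$

All these linear systems have inverses of polynomial bit length. Polynomial precision therefore determines the integer $Z$.

(b) Both orders are even. In the smooth cases, take $c$ to be the stated point. The derivative of even order $r$ at $c$ has magnitude at least $2^{-O(r)}$. This is immediate for log loss, entropy and exponential loss. For logistic loss the derivative is $(2^r-1)\mathsf B_r/r$, where $\mathsf B_r$ is the Bernoulli number. We have $\Delta_\eta^rg(c)=\eta^rg^{(r)}(c')$ for some $c'\in[c,c+r\eta]$. Cauchy's estimate for $g^{(r+1)}$ then shows that any sufficiently small $\eta=2^{-r^{O(1)}}$ works.

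In the piecewise polynomial cases, place the second-to-last point at the knot. The difference is then the gap between the two pieces at distance $\eta$ from the knot. This is a nonzero constant times $\eta$ or $\eta^2$. In all cases $g$ can be evaluated to polynomial precision in polynomial time.

(c) Suppose SAT has a reduction running in time $s^a$. For every $C$, there are infinitely many $k$ with $\mathcal E_k(g)<2^{-k^C}$. For such $k$, take $s=\lfloor(k^C/2)^{1/a}\rfloor$. Every query on inputs of length $s$ has $b\le k^C/2$.

Hard-wire a rational polynomial of degree at most $k$ within $2^{1-k^C}$ of $g$. Substituting it for $g$ changes each value by at most $2^{2-k^C}\le2^{-b}$. The algorithm of Theorem 1(a) applies to ensembles as well, by pooling their leaves. It answers each query in time $s^{O(k)}=2^{O(s^{a/C}\log s)}$. Since $C$ is arbitrary, the claim follows. ∎

The convex function $g(u)=\sum_{k\ge0}2^{-2^k}u^k$ falls under both Theorem 2 and Theorem 3(c). Under the stated hypotheses it is neither tractable nor NP-hard. A classification by #P-hardness alone would therefore be incomplete.

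## 5 Sampling for Tree Ensembles from Boosting

The stagewise scheme of Jiang et al. (2025) explains one tree at a time. Its extension to a general loss would use $g(u)=\ell(y,\hat y+\alpha u)$, with $\hat y$ the previous prediction and $\alpha$ the learning rate. Theorem 2 applies to that extension whenever this $g$ is not a polynomial.

We therefore turn to sampling, and explain the loss of the whole ensemble. Let $m_F$ be the sum of the predictions of $T$ trees, each with at most $L$ leaves and depth at most $D$.

### 5.1 The Algorithm

Let the leaves of tree $\tau$ range over $[a_\tau,a_\tau+R_\tau]$. Put $a=\sum_\tau a_\tau$ and $R=\sum_\tau R_\tau>0$. Assume that each $\ell(y,\cdot)$ is $G$-Lipschitz on $[a,a+R]$. Let $\Phi_j$ be the average of (2) over the data, and let $H=\lceil\log_2(TL)\rceil$.

A *probe* at $(x,F)$ chooses tree $\tau$ with probability $R_\tau/R$ and walks down it under $F$. For each feature $j$ met on the walk, it copies the walk up to the first split on $j$ and completes it under $F\triangle\{j\}$. For every other $j$, it reuses the original walk. A leaf of value $u$ is reported as $a+R(u-a_\tau)/R_\tau$.

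Applying the loss to an average of probes introduces bias. We remove it by randomized multilevel Monte Carlo (Giles, 2015; Rhee and Glynn, 2015).

**Algorithm 1** (one draw for all features).

1. Draw $(x,y)$ from the data and $t$ uniformly from $[0,1]$. Include each feature in $F$ independently with probability $t$, deciding only when the feature is first needed.
2. Draw a level $\lambda$ with probability $q_\lambda$, where $q_\lambda=2^{-\lambda-1}$ for $0\le\lambda<H$ and $q_H=2^{-H}$.
3. Return the sparse vector $(\psi_\lambda-\psi_{\lambda-1})/q_\lambda$. Here $\psi_{-1}=0$, and
$$\psi_{\lambda,j}=\ell(y,\hat m_{F\setminus j})-\ell(y,\hat m_{F\cup j}).$$
For $\lambda<H$, the predictions $\hat m$ average $2^\lambda$ independent probes. For $\lambda=H$, they are exact.

We charge unit cost for an arithmetic operation, a random draw, a loss evaluation, and access to a data entry.

**Theorem 4.** *After $O(TL)$ preprocessing, Algorithm 1 is unbiased for $\Phi$, has expected cost $O(D^2H)$, and has variance at most $12G^2R^2(H+1)$ in each coordinate. For $\epsilon\le GR$, all $\Phi_j$ can therefore be estimated within $\epsilon$, with probability at least $1-1/(3TL)$, in expected time*

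$$O\big(TLH+(GRD/\epsilon)^2H^3\big).$$

**Proof.** Walks under $F$ and $F\triangle\{j\}$ obey the same rules until they meet $j$. Each walk in a probe therefore has the correct marginal law. Its report is unbiased for the corresponding prediction of the ensemble. The report lies in $[a,a+R]$, so its variance is at most $R^2/4$. Conditionally on $(x,y,F)$, it follows that

$$\big(\mathbb E|\psi_{\lambda,j}-\psi_{H,j}|^2\big)^{1/2}\le GR\,2^{-\lambda/2}.$$

This also holds for $\lambda=-1$, because $|\psi_{H,j}|\le GR$. Hence $\mathbb E|\psi_{\lambda,j}-\psi_{\lambda-1,j}|^2\le6G^2R^22^{-\lambda}$. Dividing by $q_\lambda$ and summing over the levels gives the variance bound.

The expectation of the output telescopes to $\mathbb E\psi_H$. This equals $\Phi$, since $F\setminus j$ has the law of $F_j$.

A probe costs $O(D^2)$, and only the features it meets need updating. The exact level costs $O(TLD^2)$, since toggling $j$ changes the probability of a leaf only if $j$ lies on its path. Level $\lambda$ thus costs $O(2^\lambda D^2)$, and the expected cost is $O(D^2H)$.

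Finally, average $\lceil48G^2R^2(H+1)/\epsilon^2\rceil$ draws. By Chebyshev's inequality, each coordinate is within $\epsilon$ with probability at least $3/4$. Take coordinatewise medians of $O(H)$ such averages, and apply a union bound over the at most $TL$ features used by the trees. ∎

At accuracy $\epsilon=GR/\sqrt n$, the cost is $O(TL+nD^2)$ up to logarithmic factors. For comparison, the exact stagewise decomposition of squared error by Q-SHAP costs $O(nTL^2D^2)$.

### 5.2 Optimality of the Sampling Rate

Let $\sigma^2$ be the variance of the random difference in (2). An average over $3M$ random permutations has error at most $\sigma/\sqrt M$ with probability at least $2/3$. We show that full knowledge of the trees does not improve the exponent of $M$. The argument is a quantitative relative of the hardness of multiplicative approximation observed by Musco and Witter (2025).

We now allow unbounded leaf values. Suppose that for rational $a,a'$ with $a'\ne0$,

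$$|g(u)-au-a'\max(u,0)|\le C\quad\text{for all }u\in\mathbb R.\tag{9}$$

The logistic, hinge, absolute, quantile and Huber losses with rational parameters satisfy (9).

**Theorem 5.** *Assume SETH and (9), and let $\delta>0$. No algorithm, given an ensemble, $x$, $j$ and $M$, estimates $\phi_j(x)$ within $\sigma/\sqrt M+1$ in time $N^{O(1)}M^{1-\delta}$.*

**Proof.** Take a CNF of fixed width on $d$ variables, and let $V(z)$ count the clauses that $z$ violates. Put

$$\pi_0=\frac{2^{-d}}{d+1},\qquad M=\frac{16}{\pi_0},\qquad\Gamma=\Big\lceil\frac{16C+4}{|a'|\pi_0}\Big\rceil.$$

Use encoding (7) with $B=2$, one tree per clause, and one tree for $x_*$. This gives an ensemble of polynomial size with $m_F(\mathbf 1)=\Gamma(1[*\in F]-V(z^F))$.

For $F=F_*$, the difference $g(m_{F\cup*})-g(m_F)$ is within $2C$ of $\Gamma(a+a'1[V=0])$. The probability $\pi=\Pr(V=0)$ is zero if the CNF is unsatisfiable, and at least $\pi_0$ otherwise. Also $\sigma\le\Gamma|a'|\sqrt\pi+2C$, so in both cases $\sigma/\sqrt M\le\Gamma|a'|\pi/4+2C$.

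From an estimate $\hat\phi$ of $\phi_*(\mathbf 1)$, form $\hat\pi=(-\hat\phi/\Gamma-a)/a'$. Then $|\hat\pi-\pi|\le(\pi+\pi_0)/4$. Thus $\hat\pi\le\pi_0/4$ if the CNF is unsatisfiable, and $\hat\pi\ge\pi_0/2$ otherwise. The time is $2^{(1-\delta)d}d^{O(1)}$ for every clause width, which contradicts SETH. ∎

## 6 Conclusion

Under SETH, the cost of decomposing the loss of a tree to high precision is governed by the degree of the loss. Squared error is the only nontrivial proper loss for binary labels with quadratic cost. Every continuous non-polynomial loss is intractable, however smooth it is. An extension of Q-SHAP by approximation therefore cannot be polynomial in both the size of the tree and the number of digits. At moderate accuracy, Algorithm 1 handles every Lipschitz loss, although we have not evaluated it experimentally.

Two questions remain open. For bounded leaves, the best exponent of $1/\epsilon$ lies between 1 and 2. Theorem 5 reaches the sampling exponent only for error measured against $\sigma$, with unbounded leaves. Also, Theorem 1(b) concerns local and population values, and does not determine how much work can be shared across a large training set.

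## Appendix A: Proofs

**Proof of Proposition 1.** If $0\notin F$, the walk chooses a uniform branch. The prediction of $\tau_S$ is then $c+\eta\sum_{i\in S}f_{i,F}(x)$, and the alternating sum of its losses is the stated mixed difference.

Under $F\cup\{0\}$, the walk enters the branch selected by $x_0$. The prediction then depends on $S$ only through the membership of one index. Since $k\ge2$, we can pair the sets $S$ along another index, so this alternating sum vanishes. Subtracting and averaging over $F_0$ proves the claim. ∎

**Proof of Proposition 2.** (a) The leaves take values in $\{c,c+k\eta,c+2k\eta\}$. If $F$ omits any of the $d+k$ features other than $X_0$, some $f_{i,F}$ is zero, and so is the mixed difference. By (3), $F_0$ contains all these features with probability $1/(d+k+1)$.

In that case the mixed difference vanishes unless $z$ is a solution, which has probability $2^{-d}Z$. Given a solution $z$ and the signs $\chi$, the $f_i$ are independent uniform signs. Averaging one factor over its sign gives

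$$\tfrac12(\Delta_\eta+\Delta_{-\eta})g(u)=\tfrac12\Delta_\eta^2g(u-\eta).$$

Applying this $k$ times at $u=c+k\eta$ gives $2^{-k}\Delta_\eta^{2k}g(c)$. Proposition 1 completes the proof.

(b) All $k+1$ functions are bounded by $\Lambda$, so the leaves lie in $(0,1)$. Each $f_{i,F}(\mathbf 1)$ is zero or one. The mixed difference therefore equals $\Delta_\eta^{k+1}g(c)$ if $*\in F$ and $z^F$ is a solution, and zero otherwise. There are $Z$ such sets $F$. Each has size $\nu+1$, and $p=d+2$. Proposition 1 gives the formula.

(c) Put $3B^\omega$ points in each of the $k+1$ branches. Within a branch, let the features it uses follow their product law exactly, and set the remaining features other than $X_0$ to one. The counts are then integers proportional to the required covers.

The point $\mathbf 1$ occurs in the first branch. Give one copy of it the label $y$, and label the other points arbitrarily. Form a second training set by changing $x_*$ to zero in that copy, and call the new point $x'$. It reaches the same leaf, so the covers do not change.

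For each $S$, the two values of Sample$(g)$ for $X_0$ differ by $(\phi_0^S(\mathbf 1)-\phi_0^S(x'))/n$. Since $f_{k+1,F}(x')=0$ for every $F$, Proposition 1 shows that the alternating sum at $x'$ is zero. ∎

**Proof of Proposition 3.** Let $u=\lceil s/r\rceil$. While the formula has at least $u$ variable occurrences, choose a minimal subformula with at least $u$ of them and replace it by a placeholder. Placeholders do not count as variables. Each removed piece has at most $2u$ occurrences, and there are at most $r$ such pieces. What remains is one more piece, with fewer than $u$ occurrences.

Guess a Boolean value for each placeholder. With these values substituted, require each removed piece to equal its guess and the last piece to equal one. By induction along the order of removal, an assignment meets these constraints exactly when it satisfies the formula and all guesses are correct.

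Next partition the variables into at most $r$ blocks of size at most $u$. Guess the number of ones in each block, and add one constraint per block to enforce it. Pad with trivial constraints to reach $2r+1$.

There are at most $2^r(s+1)^r$ combinations of guesses, and each satisfying assignment solves exactly one of the resulting systems. Every constraint involves at most $2u\le4s/r$ variables. The block constraints cover all variables and fix the number of ones. ∎
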